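\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oD}{\overline{\Delta}}

\begin{document}

\title{\textbf{Logistically swiveled R\'enyi entropies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By maximizing over unitary swivels, Dupuis and Wilde obtained R\'enyi generalizations of the relative entropy difference $D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))$ that are monotone in the order $\alpha$ but jump at $\alpha=1$. We remove the jump and keep the ordering. The maximum is replaced by an average over modular rotations, with a logistic weight whose width shrinks as $\alpha\to1$. In finite dimensions, whenever $\supp\rho\subseteq\supp\sigma$, the resulting Petz-type and sandwiched quantities are additive, are non-decreasing over all $\alpha>0$, and converge to the relative entropy difference. Both lie in an ordered two-parameter family. The logistic average is forced: among continuous rules for combining modular rotations that commute with the addition of constants, it is the only additive one that is ordered and convergent. The sandwiched quantity also bounds the measured R\'enyi divergence from $\rho$ to its universally recovered version for all $\alpha\geq1/2$, provided that $\sigma$ and $\cN(\rho)$ are positive definite when $\alpha>1$. The construction extends to every real linear combination of marginal entropies. For conditional mutual information it keeps the one-sided data processing inequality of the swiveled quantities; we do not obtain data processing on both sides.
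\end{abstract}

\section{Introduction}

The R\'enyi divergences \cite{R61} of two probability distributions,
\begin{equation}
D_\alpha(P\Vert Q)\equiv\frac{1}{\alpha-1}\log\sum_x P(x)^\alpha Q(x)^{1-\alpha},
\end{equation}
connect one-shot estimates with asymptotic ones through three properties. Additivity turns a one-shot estimate into an exponential bound for many copies. Convergence to the relative entropy as $\alpha\to1$ places the threshold of that bound at the right rate. Monotonicity in $\alpha$ makes each member of the family a one-sided bound on the relative entropy, which improves as $\alpha$ approaches one.

It is harder to retain these properties for quantum information measures that involve more than two non-commuting operators. The basic example is the relative entropy lost under a channel $\cN$,
\begin{equation}\label{eq:Delta}
\Delta(\rho,\sigma,\cN)\equiv D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma)),
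\end{equation}
which includes the conditional mutual information $I(A;B|C)$. Berta, Seshadreesan, and Wilde \cite{BSW15,SBW15} built Petz-type and sandwiched generalizations from products of operator powers. These are additive and converge at $\alpha=1$, but their monotonicity was left as a conjecture. Dupuis and Wilde \cite{DW16} inserted unitaries commuting with $\sigma$ and $\cN(\sigma)$, called swivels, and maximized over them. Their main theorems state that the Petz-type quantity is then non-decreasing on $[0,1)\cup(1,2]$, and the sandwiched one on $[1/2,1)\cup(1,\infty]$. The maximization generally destroys convergence at $\alpha=1$, and they asked for a definition that has the advantages of both proposals.

Later work developed the inequalities that come from particular orders. Junge \textit{et al.}\ \cite{JRSWW18} replaced the optimization over modular rotations in Wilde's fidelity bound \cite{W15} by an average against the logistic density
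\begin{equation}\label{eq:beta0}
\beta_0(t)\equiv\frac{\pi}{2(\cosh\pi t+1)}.
\end{equation}
The same density governs the multivariate Golden--Thompson inequality and the measured recovery bound of Sutter, Berta, and Tomamichel \cite{SBT17}, their extension to log-majorization \cite{HKT17}, and Yang's integral formulas for $\Delta$ \cite{Y26}. These results compare a von Neumann quantity with an average at one order. They do not compare averages at two different orders.

Ordered and convergent families have been obtained by giving up products of powers. One can, for instance, write $\Delta$ as the relative entropy from $\rho$ to the exponential of a sum of logarithms, and take a R\'enyi divergence of that pair \cite{Z14}. For conditional mutual information there are two recent constructions. Rubboli, Arqand, and Wilde \cite{RAW26} introduced a log-Euclidean family that is additive, ordered, and convergent, and that obeys data processing on both $A$ and $B$ for $\alpha\in(0,1)$. George, Berta, and Tomamichel \cite{GBT26} used complex interpolation of norms to define a family on $[1/2,1]$ with these properties, together with duality and an operational meaning. Here we show that the original products of powers can themselves be made ordered and convergent, for arbitrary channels and on both sides of $\alpha=1$.

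\section{Summary of results}

We describe the construction first for the Petz-type conditional mutual information. The unswiveled quantity of \cite{BSW15} is
\begin{equation}
\frac1w\log\big\Vert\rho_{BC}^{-w}\rho_C^{w}\rho_{AC}^{-w}\rho_{ABC}^{\alpha/2}\big\Vert_2,\qquad w=\frac{\alpha-1}{2}.
\end{equation}
We replace it by
\begin{equation}
\frac1w\int_{\mathbb R}dt\,\beta_0(t)\log\big\Vert\rho_{BC}^{-w}\rho_C^{w(1+it)}\rho_{AC}^{-w(1+it)}\rho_{ABC}^{\alpha/2}\big\Vert_2 .
\end{equation}
The swivels are now modular rotations through a random time $wt$. They disappear as $\alpha\to1$, which restores convergence. The ordering survives for the following reason. Passing between two orders by Hirschman's theorem adds an independent random time to the rotation, and this addition turns the narrower logistic law exactly into the wider one.

For a general triple $(\rho,\sigma,\cN)$ with $\supp\rho\subseteq\supp\sigma$, we define a family $\oD_{\alpha,z}$ in this way. The choice $z=1$ is of Petz type and $z=\alpha$ is sandwiched. Our main result, Theorem~\ref{thm:main}, is that
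\begin{equation}
\alpha\leq\gamma\quad\text{and}\quad\frac{\alpha-1}{z}\leq\frac{\gamma-1}{y}
\qquad\Longrightarrow\qquad
\oD_{\alpha,z}\leq\oD_{\gamma,y}.
\end{equation}
Proposition~\ref{prop:limit} shows that $\oD_{\alpha,1}$ and $\oD_{\alpha,\alpha}$ tend to $\Delta$ as $\alpha\to1$, and that they always lie between $\Delta$ and the corresponding quantities of \cite{DW16}. The bound of \cite{JRSWW18} is the single comparison $\oD_{1/2,1/2}\leq\Delta$. For positive definite states, the non-optimized log-Euclidean quantity of \cite{RAW26} is the limit $z\to\infty$.

Theorem~\ref{thm:recovery} extends the measured recovery bound of \cite{SBT17} to all finite orders $\alpha\geq1/2$, assuming for $\alpha>1$ that $\sigma$ and $\cN(\rho)$ are positive definite. It yields a one-shot estimate that decays exponentially on tensor powers at every rate above $\Delta$. Theorem~\ref{thm:unique} is a converse to the main result. Consider any continuous rule that combines the modularly rotated quantities, commutes with adding constants, and is ordered and convergent. Such a rule is never closer to $\Delta$ than the logistic average, and it equals the logistic average if it is additive.

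Section~\ref{sec:prelim} collects the tools, Section~\ref{sec:main} treats the relative entropy difference, and Section~\ref{sec:unique} proves uniqueness. Sections~\ref{sec:cmi} and~\ref{sec:general} cover conditional mutual information and general linear combinations of entropies.

\section{Preliminaries}\label{sec:prelim}

\subsection{States and channels}

All Hilbert spaces are finite-dimensional, logarithms are natural, and integrals run over $\mathbb R$. Powers and logarithms of a positive semi-definite operator $X$ are taken on its support. In particular, $X^0$ is the support projection $\Pi_X$.

\begin{definition}
A \emph{triple} $(\rho,\sigma,\cN)$ consists of a density operator $\rho$, a positive semi-definite operator $\sigma$ with $\supp\rho\subseteq\supp\sigma$, and a quantum channel $\cN$ acting on them. It is \emph{regular} if $\sigma$ and $\cN(\rho)$ are positive definite.
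\end{definition}

We fix an isometry $U$ with $\cN(\cdot)=\Tr_E\{U(\cdot)U^\dag\}$. Every triple satisfies
\begin{equation}\label{eq:supports}
\supp\cN(\rho)\subseteq\supp\cN(\sigma),\qquad(\Pi_{\cN(\rho)}\otimes I_E)U\Pi_\rho=U\Pi_\rho .
\end{equation}
The rotated Petz maps \cite{W15} and their average, the universal recovery map \cite{JRSWW18}, are
\begin{equation}
\cR^t(X)\equiv\sigma^{\frac{1-it}2}\cN^\dag\Big(\cN(\sigma)^{-\frac{1-it}2}X\cN(\sigma)^{-\frac{1+it}2}\Big)\sigma^{\frac{1+it}2},
\qquad\cR\equiv\int dt\,\beta_0(t)\cR^t .
\end{equation}
They are channels on the operators supported in $\supp\cN(\sigma)$, and they send $\cN(\sigma)$ to $\sigma$.

\subsection{Divergences and norms}

For $p\in(0,\infty)$ we write $\Vert X\Vert_p\equiv[\Tr\{(X^\dag X)^{p/2}\}]^{1/p}$, and $\Vert X\Vert_\infty$ is the operator norm. H\"older's inequality $\Vert XY\Vert_q\leq\Vert X\Vert_p\Vert Y\Vert_r$ holds for all $p,q,r\in(0,\infty]$ with $1/q=1/p+1/r$.

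For $\supp\rho\subseteq\supp\sigma$, the relative entropy is $D(\rho\Vert\sigma)\equiv\Tr\{\rho(\log\rho-\log\sigma)\}$, and the $\alpha$-$z$ R\'enyi relative entropy \cite{AD15} is
\begin{equation}
D_{\alpha,z}(\rho\Vert\sigma)\equiv\frac{2z}{\alpha-1}\log\big\Vert\sigma^{(1-\alpha)/2z}\rho^{\alpha/2z}\big\Vert_{2z}.
\end{equation}
It is the Petz divergence for $z=1$ and the sandwiched divergence for $z=\alpha$. The fidelity is $F(\rho,\tau)\equiv\Vert\rho^{1/2}\tau^{1/2}\Vert_1^2$. The measured R\'enyi divergence $D^{\mathbb M}_\alpha(\rho\Vert\tau)$ is the supremum, over measurements, of the classical R\'enyi divergence of the outcome distributions. For $\alpha\in(0,1)\cup(1,\infty)$ it satisfies \cite[Lemma~3 and Theorem~4]{BFT17}
\begin{equation}\label{eq:variational}
D^{\mathbb M}_\alpha(\rho\Vert\tau)=\sup_{\omega>0}\Big[\frac{\alpha}{\alpha-1}\log\Tr\{\rho\,\omega^{(\alpha-1)/\alpha}\}-\log\Tr\{\tau\omega\}\Big].
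\end{equation}

\subsection{Hirschman's theorem and the logistic law}

For $\theta\in(0,1)$, define the probability density
\begin{equation}
\beta_\theta(t)\equiv\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}.
\end{equation}
It tends pointwise to $\beta_0$ as $\theta\searrow0$. We use the following case of the operator version of Hirschman's theorem \cite{H52}; see \cite[Theorem~3.1]{SBT17}.

\begin{theorem}\label{thm:hirschman}
Let $G$ be a bounded continuous matrix-valued function on $\{0\leq\re\zeta\leq1\}$, holomorphic in the interior, with $\Vert G(it)\Vert_\infty\leq1$ for all real $t$. Then for $\theta\in(0,1)$,
\begin{equation}
\log\Vert G(\theta)\Vert_\infty\leq\theta\int dt\,\beta_\theta(t)\log\Vert G(1+it)\Vert_\infty .
\end{equation}
\end{theorem}

By a \emph{chain} we mean a finite sum $S(\zeta)=\sum_k e^{\lambda_k\zeta}S_k$, with real $\lambda_k$ and possibly rectangular matrices $S_k$, such that $\Vert S(is)\Vert_\infty\leq1$ for all real $s$. Any product of isometries and powers $X^{c\zeta}$, with $X\geq0$ and $c$ real, is a chain. A chain and its derivatives are bounded on each vertical strip of finite width. The next lemma is a form of the multivariate Araki--Lieb--Thirring inequality of \cite{SBT17,HKT17}. Appendix~\ref{app:interp} gives a proof.

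\begin{lemma}\label{lem:interp}
For a chain $S$, real numbers $w\neq0$ and $s$, $\theta\in(0,1)$, and $p\in(0,\infty]$,
\begin{equation}
\log\Vert S(\theta w+is)\Vert_{p/\theta}\leq\theta\int dt\,\beta_\theta(t)\log\Vert S(w+is+iwt)\Vert_p .
\end{equation}
\end{lemma}

The logistic law is a classical example of a self-decomposable distribution \cite{SvH04}. What matters here is that its complementary factor is Hirschman's density.

\begin{lemma}\label{lem:logistic}
If $\theta\in(0,1)$ and $\phi:\mathbb R\to[-\infty,\infty)$ is measurable and bounded above, then
\begin{equation}
\iint dt\,dt'\,\beta_0(t)\beta_\theta(t')\,\phi(\theta t+t')=\int dt\,\beta_0(t)\phi(t).
\end{equation}
\end{lemma}

\begin{proof}
The two densities have the standard Fourier transforms
\begin{equation}\label{eq:fourier}
\widehat\beta_0(\xi)\equiv\int dt\,\beta_0(t)e^{i\xi t}=\frac{\xi}{\sinh\xi},\qquad
\widehat\beta_\theta(\xi)=\frac{\sinh\theta\xi}{\theta\sinh\xi}.
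\end{equation}
Hence $\widehat\beta_0(\theta\xi)\widehat\beta_\theta(\xi)=\widehat\beta_0(\xi)$. So if $t$ and $t'$ are independent with densities $\beta_0$ and $\beta_\theta$, then $\theta t+t'$ has density $\beta_0$.
\end{proof}

\subsection{Earlier R\'enyi generalizations of the relative entropy difference}

A \emph{parameter pair} is a point $(\alpha,z)\in[0,\infty)\times(0,\infty)$. We associate with it the numbers
\begin{equation}
w=w(\alpha,z)\equiv\frac{\alpha-1}{2z},\qquad p\equiv2z,
\end{equation}
so that $pw=\alpha-1$ and $w+1/p=\alpha/2z$. To include the endpoint of the sandwiched family, we also admit the pair $(\infty,\infty)$, with $w=1/2$ and $p=\infty$. A triple determines the chain
\begin{equation}
\Gamma(\zeta)\equiv\big(\cN(\rho)^{-\zeta}\cN(\sigma)^{\zeta}\otimes I_E\big)U\sigma^{-\zeta}
\end{equation}
and, for $\alpha\neq1$, the \emph{profile}
\begin{equation}
h_{\alpha,z}(s)\equiv\frac1w\log\big\Vert\Gamma(w+is)\rho^{w+1/p}\big\Vert_p,\qquad s\in\mathbb R .
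\end{equation}
The profile depends only on $\Gamma^\dag\Gamma$, and so not on the choice of $U$. The unswiveled quantities of \cite{SBW15} are $h_{\alpha,1}(0)$ and $h_{\alpha,\alpha}(0)$. The swiveled quantities of \cite{DW16} are the cases $z=1$ and $z=\alpha$ of
\begin{equation}\label{eq:DW}
\Delta'_{\alpha,z}\equiv\frac1w\max_{V,W}\log\big\Vert\big(\cN(\rho)^{-w}V\cN(\sigma)^w\otimes I_E\big)U\sigma^{-w}W\rho^{w+1/p}\big\Vert_p,
\end{equation}
where the unitaries $V$ and $W$ commute with $\cN(\sigma)$ and $\sigma$, respectively.

Direct multiplication gives two identities that we will need:
\begin{align}
\Gamma\big(-\tfrac{1+it}2\big)^\dag\,\Gamma\big(-\tfrac{1+it}2\big)&=\cR^t(\cN(\rho))&&\text{for every triple},\label{eq:petz}\\
\Gamma(-\bar\zeta)^\dag\,\Gamma(\zeta)&=I&&\text{for every regular triple}.\label{eq:inverse}
\end{align}

\section{Logistically swiveled generalizations of the relative entropy difference}\label{sec:main}

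\begin{definition}
For a triple and a parameter pair with $\alpha\neq1$, let
\begin{equation}\label{eq:def}
\oD_{\alpha,z}(\rho,\sigma,\cN)\equiv\int dt\,\beta_0(t)\,h_{\alpha,z}(wt)
=\frac1w\int dt\,\beta_0(t)\log\big\Vert\Gamma(w(1+it))\rho^{w+1/p}\big\Vert_p .
\end{equation}
We set $\oD_{1,z}\equiv\Delta$, and we omit the arguments when the triple is fixed.
\end{definition}

The logarithm in \eqref{eq:def} is bounded above, so the integral is well defined. Proposition~\ref{prop:limit} shows that it is finite.

\subsection{Additivity and reduction to R\'enyi relative entropies}

The chain $\Gamma$ of a tensor product of triples is the tensor product of their chains. Profiles therefore add, and
\begin{equation}\label{eq:additive}
\oD_{\alpha,z}(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2,\cN_1\otimes\cN_2)=\oD_{\alpha,z}(\rho_1,\sigma_1,\cN_1)+\oD_{\alpha,z}(\rho_2,\sigma_2,\cN_2).
\end{equation}
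For $\cN=\Tr$ we have $\Gamma(\zeta)=(\Tr\sigma)^\zeta\sigma^{-\zeta}$. The profile is then constant, which gives
\begin{equation}
\oD_{\alpha,z}(\rho,\sigma,\Tr)=D_{\alpha,z}(\rho\Vert\sigma)+\log\Tr\sigma .
\end{equation}

\subsection{Convergence at $\alpha=1$}

Let $T(\zeta)\equiv\Gamma(\zeta)\rho^\zeta$. By \eqref{eq:supports}, $T(0)=U\Pi_\rho$. When $T$ is differentiated at zero by the product rule, the support projections in $T(0)^\dag T'(0)$ are absorbed in the same way, leaving
\begin{equation}
T(0)^\dag T'(0)=\Pi_\rho\big[\log\rho-\log\sigma-\cN^\dag\big(\log\cN(\rho)-\log\cN(\sigma)\big)\big]\Pi_\rho .
\end{equation}
Consequently,
\begin{equation}\label{eq:T}
T\text{ is a chain},\qquad T(0)^\dag T(0)=\Pi_\rho,\qquad\Tr\{\rho\,T(0)^\dag T'(0)\}=\Delta .
\end{equation}
Convergence and monotonicity will follow from \eqref{eq:T} alone. Define
\begin{equation}\label{eq:um}
u_p(\zeta)\equiv\log\Vert T(\zeta)\rho^{1/p}\Vert_p,\qquad m(w,p)\equiv\int dt\,\beta_0(t)\,u_p(w(1+it)).
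\end{equation}
Imaginary powers of $\rho$ are unitary on $\supp\rho$, and so $\oD_{\alpha,z}=m(w,p)/w$. H\"older's inequality and $\Vert\rho^{1/r}\Vert_r=1$ imply that
\begin{equation}\label{eq:holder}
u_q(\zeta)\leq u_p(\zeta)\qquad\text{for }0<q\leq p\leq\infty .
\end{equation}
Finally, for fixed $w\neq0$ and $p$, the chain $S(\zeta)\equiv T(\zeta)\rho^{\zeta/(pw)}$ satisfies
\begin{equation}\label{eq:S}
\log\Vert S(\theta w+is)\Vert_{p/\theta}=u_{p/\theta}(\theta w+is)\qquad\text{for }\theta\in(0,1],\ s\in\mathbb R .
\end{equation}

\begin{proposition}\label{prop:limit}
For every triple and parameter pair, $\oD_{\alpha,z}$ is finite, and
\begin{equation}\label{eq:between}
\Delta'_{\alpha,z}\leq\oD_{\alpha,z}\leq\Delta\quad(\alpha<1),\qquad
\Delta\leq\oD_{\alpha,z}\leq\Delta'_{\alpha,z}\quad(\alpha>1).
\end{equation}
Moreover, for a fixed triple, $\oD_{\alpha,z}=\Delta+O(|\alpha-1|)$ as $\alpha\to1$, uniformly for $z$ in compact subsets of $(0,\infty)$. In particular,
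\begin{equation}
\lim_{\alpha\to1}\oD_{\alpha,1}=\lim_{\alpha\to1}\oD_{\alpha,\alpha}=\Delta .
\end{equation}
\end{proposition}

\begin{proof}
For a positive integer $k$, consider
\begin{equation}
e^{2ku_{2k}(\zeta)}=\Tr\big\{\big(\rho^{1/2k}T(\zeta)^\dag T(\zeta)\rho^{1/2k}\big)^k\big\}.
\end{equation}
This is a polynomial in the entries of $T(\zeta)$ and their conjugates, so its second derivatives are bounded on the strip $|\re\zeta|\leq1$. At zero its value is one and its differential is $k\Tr\{\rho\,d(T^\dag T)\}$. Taylor's theorem and \eqref{eq:T} give a constant $C_k$ such that
\begin{equation}\label{eq:taylor}
\big|e^{2ku_{2k}(\zeta)}-1-2k\Delta\re\zeta\big|\leq C_k|\zeta|^2\qquad\text{whenever }|\re\zeta|\leq1 .
\end{equation}

We first bound $m$ from below. Fix $w\neq0$ and $p$, and let $\theta$ be small enough that $2\leq p/\theta$. By \eqref{eq:holder}, \eqref{eq:S}, and Lemma~\ref{lem:interp},
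\begin{equation}
\frac{u_2(\theta w)}{\theta}\leq\int dt\,\beta_\theta(t)\,u_p(w(1+it)).
\end{equation}
As $\theta\searrow0$, the left side tends to $w\Delta$ by \eqref{eq:taylor}. Let $b$ be an upper bound for $u_p$ on the line $\re\zeta=w$. Fatou's lemma, applied to the non-negative functions $\beta_\theta(t)[b-u_p(w(1+it))]$, shows that the upper limit of the right side is at most $m(w,p)$. Thus
\begin{equation}\label{eq:lower}
m(w,p)\geq w\Delta .
\end{equation}
(For $(w,p)=(-1/2,1)$ this is the argument of \cite{JRSWW18}.) Finiteness follows, and division by $w$ gives the comparisons with $\Delta$ in \eqref{eq:between}.

For the comparisons with $\Delta'_{\alpha,z}$, take $V=\cN(\sigma)^{is}$ and $W=\sigma^{-is}$ in \eqref{eq:DW}, each extended by the identity on the kernel. This gives $wh_{\alpha,z}(s)\leq w\Delta'_{\alpha,z}$ for every $s$, and we average over $s=wt$.

Now suppose that $|w|\leq1$ and $p\leq2k$. From \eqref{eq:holder}, \eqref{eq:taylor}, and $\log x\leq x-1$,
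\begin{equation}
u_p(w(1+it))\leq w\Delta+\frac{C_k}{2k}w^2(1+t^2).
\end{equation}
Since $\beta_0$ has a finite second moment, this and \eqref{eq:lower} yield $0\leq m(w,p)-w\Delta\leq C'_kw^2$ for a constant $C_k'$. Hence $|\oD_{\alpha,z}-\Delta|\leq C_k'|w|$.
\end{proof}

\subsection{Monotonicity in the R\'enyi parameters}

The two sides of Lemma~\ref{lem:interp} have different forms: one is a value at a point and the other is an average. After logistic averaging they have the same form.

\begin{proposition}\label{prop:chain}
For a chain $S$, let $M_S(w,p)\equiv\int dt\,\beta_0(t)\log\Vert S(w(1+it))\Vert_p$. Then for all $w\neq0$, $p\in(0,\infty]$, and $\theta\in(0,1]$,
\begin{equation}
M_S(\theta w,p/\theta)\leq\theta M_S(w,p).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\theta<1$. Lemma~\ref{lem:interp} with $s=\theta wt$ reads
\begin{equation}
\log\Vert S(\theta w(1+it))\Vert_{p/\theta}\leq\theta\int dt'\,\beta_\theta(t')\log\big\Vert S\big(w(1+i(\theta t+t'))\big)\big\Vert_p .
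\end{equation}
Integrate against $\beta_0(t)$ and apply Lemma~\ref{lem:logistic} on the right.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(\rho,\sigma,\cN)$ be a triple, and let $(\alpha,z)$ and $(\gamma,y)$ be parameter pairs with $\alpha\leq\gamma$ and $w(\alpha,z)\leq w(\gamma,y)$. Then
\begin{equation}\label{eq:main}
\oD_{\alpha,z}(\rho,\sigma,\cN)\leq\oD_{\gamma,y}(\rho,\sigma,\cN).
\end{equation}
In particular:
\begin{enumerate}
\item For each fixed $z$, including $z=1$, the function $\alpha\mapsto\oD_{\alpha,z}$ is non-decreasing on $[0,\infty)$.
\item The sandwiched quantity $\oD_{\alpha,\alpha}$ is non-decreasing in $\alpha$ on $(0,\infty]$.
\item The function $z\mapsto\oD_{\alpha,z}$ is non-decreasing if $\alpha<1$ and non-increasing if $1<\alpha<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:chain} to the chain in \eqref{eq:S} and use \eqref{eq:holder}. The result is that, for all $w\neq0$ and $p\in(0,\infty]$,
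\begin{equation}\label{eq:m}
m(\theta w,q)\leq\theta\,m(w,p)\qquad\text{whenever }\theta\in(0,1]\text{ and }0<q\leq p/\theta .
\end{equation}
Write $w=w(\alpha,z)$ and $v=w(\gamma,y)$. There are three cases.

If $1<\alpha\leq\gamma$, take $\theta=w/v\in(0,1]$. The condition $2z\leq2y/\theta$ says that $\alpha-1\leq\gamma-1$. So \eqref{eq:m} gives $m(w,2z)\leq(w/v)\,m(v,2y)$, and we divide by $w>0$.

If $\alpha\leq\gamma<1$, take $\theta=v/w\in(0,1]$. The condition $2y\leq2z/\theta$ says that $1-\gamma\leq1-\alpha$. So \eqref{eq:m} gives $m(v,2y)\leq(v/w)\,m(w,2z)$, and we divide by $v<0$.

If $\alpha\leq1\leq\gamma$, then $\oD_{\alpha,z}\leq\Delta\leq\oD_{\gamma,y}$ by \eqref{eq:lower}.

This proves \eqref{eq:main}. Items 1 and 2 follow because $w(\alpha,z)$ and $w(\alpha,\alpha)$ increase with $\alpha$. Item 3 follows because $w(\alpha,z)$ increases with $z$ when $\alpha<1$ and decreases when $\alpha>1$.
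\end{proof}

\begin{remark}
The condition $\supp\rho\subseteq\supp\sigma$ was used only in the third case. Without it, the ordering on each side of $\alpha=1$ still holds, with infinite values allowed.
\end{remark}

The monotone limit in item 3 is log-Euclidean.

\begin{proposition}\label{prop:flat}
If the triple is regular, $\rho$ is positive definite, and $\alpha\in(0,1)\cup(1,\infty)$, then
\begin{equation}
\lim_{z\to\infty}\oD_{\alpha,z}=\frac1{\alpha-1}\log\Tr\exp\Big(\alpha\log\rho+(1-\alpha)\big[\log\sigma+\cN^\dag\big(\log\cN(\rho)-\log\cN(\sigma)\big)\big]\Big).
\end{equation}
\end{proposition}

\begin{proof}
Write the operator in the exponential as $(\alpha-1)J$, and let $S(\zeta)=\Gamma(\zeta)\rho^{\zeta\alpha/(\alpha-1)}$. Then $S(0)=U$ and $U^\dag S'(0)=J$, so that $S(\zeta)^\dag S(\zeta)=I+2J\re\zeta+O(|\zeta|^2)$. With $\zeta=w(1+it)$ we have
\begin{equation}
h_{\alpha,z}(wt)=\frac1{\alpha-1}\log\Tr\{(S(\zeta)^\dag S(\zeta))^z\}.
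\end{equation}
Because $2wz=\alpha-1$, the trace tends to $\Tr e^{(\alpha-1)J}$ for each $t$. The singular values of $S(\zeta)$ lie in $[e^{-C|w|},e^{C|w|}]$ for a constant $C$ independent of $t$ and $z$, so dominated convergence applies.
\end{proof}

\subsection{Recovery bounds}

By \eqref{eq:petz}, two members of the family are
\begin{align}
\oD_{0,1}&=-\int dt\,\beta_0(t)\log\Tr\{\Pi_\rho\cR^t(\cN(\rho))\},\label{eq:zero}\\
\oD_{1/2,1/2}&=-\int dt\,\beta_0(t)\log F\big(\rho,\cR^t(\cN(\rho))\big).\label{eq:half}
\end{align}

\begin{corollary}\label{cor:positive}
For every triple, $\oD_{\alpha,z}\geq0$ whenever $z\geq1-\alpha$. If in addition $\alpha\geq1/2$, then $\oD_{\alpha,z}=0$ if and only if $\Delta=0$.
\end{corollary}

\begin{proof}
The hypothesis means that $w\geq-1/2$. Theorem~\ref{thm:main} and \eqref{eq:zero} give $\oD_{\alpha,z}\geq\oD_{0,1}\geq0$. If $\alpha\geq1/2$ and $\oD_{\alpha,z}=0$, then \eqref{eq:half} also vanishes, by the same theorem. Some $\cR^t$ therefore recovers both $\rho$ and $\sigma$, and $\Delta=0$ by monotonicity of relative entropy.

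Conversely, suppose that $\Delta=0$, and let $f(\zeta)=\Tr\{\rho\,T(0)^\dag T(\zeta)\}$. We have $|f(\zeta)|\leq\Vert T(\zeta)\rho^{1/2}\Vert_2\leq1$ on the lines $\re\zeta=0$ and $\re\zeta=-1/2$, and hence $|f|\leq1$ between them. Also $f(0)=1$ and $f'(0)=0$. If $f$ were not constant, then $f(\zeta)=1+c\zeta^k+O(|\zeta|^{k+1})$ with $c\neq0$ and $k\geq2$, and $\re f$ would exceed one along some ray entering the left half-plane. So $f\equiv1$. Equality in the Cauchy--Schwarz inequality now gives $T(\zeta)\rho^{1/2}=U\rho^{1/2}$ on the imaginary axis, and then everywhere by analyticity. All profiles therefore vanish.
\end{proof}

The sandwiched quantity controls recovery at its own order.

\begin{theorem}\label{thm:recovery}
Let $(\rho,\sigma,\cN)$ be a triple and $\alpha\in[1/2,1)\cup(1,\infty)$. If $\alpha>1$, assume that the triple is regular. Then
\begin{equation}
D^{\mathbb M}_\alpha\big(\rho\,\Vert\,\cR(\cN(\rho))\big)\leq\oD_{\alpha,\alpha}(\rho,\sigma,\cN).
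\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=\cR(\cN(\rho))$, $w=(\alpha-1)/2\alpha$, and $a=|w|\in(0,1/2]$. Fix $\omega>0$. We apply Proposition~\ref{prop:chain} to the chain $\Gamma(-\zeta)\omega^\zeta$ at the point $(1/2,2)$, with $\theta=2a$. Together with \eqref{eq:petz} and concavity of the logarithm, this gives
\begin{equation}\label{eq:test}
\int dt\,\beta_0(t)\log\Vert\Gamma(-a(1+it))\omega^a\Vert_{1/a}
\leq a\int dt\,\beta_0(t)\log\Tr\{\omega\cR^t(\cN(\rho))\}\leq a\log\Tr\{\omega\tau\}.
\end{equation}

If $\alpha<1$, then $w=-a$ and $1/2\alpha=a+1/2$. By H\"older's inequality,
\begin{equation}
\Vert\Gamma(w(1+it))\rho^{1/2}\Vert_{2\alpha}\leq\Vert\Gamma(-a(1+it))\omega^a\Vert_{1/a}\,\Vert\omega^w\rho^{1/2}\Vert_2 .
\end{equation}
If $\alpha>1$, then $w=a$ and $1/2=a+1/2\alpha$. We insert \eqref{eq:inverse}, with $\zeta=w(1+it)$, between $\omega^w$ and $\rho^{1/2}$, and obtain
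\begin{equation}
\Vert\omega^w\rho^{1/2}\Vert_2\leq\Vert\Gamma(-a(1-it))\omega^a\Vert_{1/a}\,\Vert\Gamma(w(1+it))\rho^{1/2}\Vert_{2\alpha}.
\end{equation}
In either case, take logarithms, integrate against the even density $\beta_0$, use \eqref{eq:test}, and divide by $w$. The outcome is
\begin{equation}
\frac1{2w}\log\Tr\{\rho\,\omega^{2w}\}-\log\Tr\{\omega\tau\}\leq\oD_{\alpha,\alpha}.
\end{equation}
Taking the supremum over $\omega$ and using \eqref{eq:variational} completes the proof.
\end{proof}

Letting $\alpha\nearrow1$ recovers the measured relative entropy bound of \cite{SBT17}. The orders above one give a one-shot tail estimate. We write $X_+$ for the positive part of a Hermitian operator $X$.

\begin{corollary}
For every regular triple, $\alpha\in(1,\infty)$, $\lambda\in\mathbb R$, and integer $n\geq1$,
\begin{equation}
\Tr\Big\{\Big(\rho^{\otimes n}-e^{n\lambda}\int dt\,\beta_0(t)\,[\cR^t(\cN(\rho))]^{\otimes n}\Big)_+\Big\}\leq e^{-n(\alpha-1)(\lambda-\oD_{\alpha,\alpha})}.
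\end{equation}
In particular, the left side decays exponentially in $n$ for every $\lambda>\Delta$.
\end{corollary}

\begin{proof}
By \eqref{eq:additive} it suffices to treat $n=1$. Let $\Pi$ project onto the support of the positive part, which we may assume is non-zero. Put $P=\Tr\{\Pi\rho\}$ and $Q=\Tr\{\Pi\cR(\cN(\rho))\}$. Regularity and the definition of $\Pi$ give $0<Q\leq e^{-\lambda}P$. Theorem~\ref{thm:recovery}, applied to the measurement $\{\Pi,I-\Pi\}$, yields
\begin{equation}
e^{(\alpha-1)\oD_{\alpha,\alpha}}\geq P^\alpha Q^{1-\alpha}\geq Pe^{(\alpha-1)\lambda},
\end{equation}
and the trace of the positive part is at most $P$. The last claim follows from Proposition~\ref{prop:limit}.
\end{proof}

\section{Uniqueness of the logistic average}\label{sec:unique}

One could turn a profile into a number in many other ways, for example by an extremum, another weight, or an exponential mean. We now compare these choices. Fix a finite parameter pair with $\alpha\neq1$, and write $h_{\mathsf T}$ for the profile of a triple $\mathsf T$.

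Let $\mathrm{AP}$ be the space of real almost periodic functions on $\mathbb R$, that is, the closure in the uniform norm of the real trigonometric polynomials with arbitrary frequencies. It contains the profile of every regular triple. Indeed, the entries of $\Gamma(w+is)\rho^{w+1/p}$ are trigonometric polynomials in $s$. By \eqref{eq:inverse} this matrix stays in a compact set that excludes zero, and on that set $\log\Vert\cdot\Vert_p$ is a uniform limit of polynomials in the entries and their conjugates.

\begin{definition}
A \emph{rule} is a map $\cA:\mathrm{AP}\to\mathbb R$ that is continuous in the uniform norm and satisfies $\cA(g+c)=\cA(g)+c$ for constants $c$. It is \emph{additive} if $\cA(h_{\mathsf T\otimes\mathsf T'})=\cA(h_{\mathsf T})+\cA(h_{\mathsf T'})$ for all regular triples $\mathsf T,\mathsf T'$. The \emph{logistic rule} is $E_w(g)\equiv\int dt\,\beta_0(t)g(wt)$.
\end{definition}

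A rule need not be linear or positive. The following lemma, proved in Appendix~\ref{app:qubits}, supplies enough triples to test any rule.

\begin{lemma}\label{lem:realize}
For every real trigonometric polynomial $g$ there are regular triples $\mathsf T_n$ and constants $c_n$ such that
\begin{equation}
\sup_s|h_{\mathsf T_n}(s)-c_n-g(s)|\to0,\qquad\Delta(\mathsf T_n)-c_n\to E_w(g).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:unique}
Fix a finite parameter pair with $\alpha\neq1$. Let $\cA$ be a rule such that
\begin{equation}\label{eq:side}
(\alpha-1)\big[\cA(h_{\mathsf T})-\Delta(\mathsf T)\big]\geq0
\end{equation}
for every regular triple $\mathsf T$, in every dimension. Then $\oD_{\alpha,z}(\mathsf T)$ lies between $\Delta(\mathsf T)$ and $\cA(h_{\mathsf T})$ for every regular triple. If $\cA$ is also additive, then $\cA=E_w$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:side} to the triples of Lemma~\ref{lem:realize}. The constants $c_n$ cancel, and in the limit
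\begin{equation}\label{eq:dominate}
(\alpha-1)\big[\cA(g)-E_w(g)\big]\geq0
\end{equation}
for every real trigonometric polynomial $g$. By continuity this holds on $\mathrm{AP}$. Taking $g=h_{\mathsf T}$ and using \eqref{eq:between} proves the first assertion.

Suppose that $\cA$ is additive, and take sequences of triples for two trigonometric polynomials $g$ and $g'$. Profiles add under tensor products, so the same limit gives $\cA(g+g')=\cA(g)+\cA(g')$. Hence $\cA(0)=0$ and $\cA(-g)=-\cA(g)$. Applying \eqref{eq:dominate} to both $g$ and $-g$ gives $\cA(g)=E_w(g)$, and continuity extends this to $\mathrm{AP}$.
\end{proof}

\begin{corollary}
Let $z=1$ or $z=\alpha$, and let an additive rule $\cA_\alpha$ be given for each $\alpha\neq1$ in an open subinterval of $(0,\infty)$ containing one. The resulting quantities are non-decreasing in $\alpha$ and converge to $\Delta$ as $\alpha\to1$, for every regular triple, if and only if each $\cA_\alpha$ is the logistic rule.
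\end{corollary}

\begin{proof}
Monotonicity and convergence together imply \eqref{eq:side}, so Theorem~\ref{thm:unique} applies. The converse is Theorem~\ref{thm:main} with Proposition~\ref{prop:limit}.
\end{proof}

These results also bear on the two earlier proposals. The unswiveled rule $g\mapsto g(0)$ is additive and differs from $E_w$. At every finite order $\alpha\neq1$ it therefore lies on the wrong side of $\Delta$ for some triple; a counterexample at $\alpha=z=1/2$ was given in \cite{Bh23}. For the maximized swivels, apply Lemma~\ref{lem:realize} with $g(s)=R\sin s$, where $R>0$ is arbitrary. Along the resulting triples $\oD_{\alpha,z}-\Delta\to0$, whereas $\liminf|\Delta'_{\alpha,z}-\Delta|\geq R$.

\section{Logistically swiveled conditional mutual information}\label{sec:cmi}

Since $I(A;B|C)_\rho=\Delta(\rho_{ABC},\rho_{AC}\otimes I_B,\Tr_A)$, we define
\begin{equation}
\overline I_{\alpha,z}(A;B|C)_\rho\equiv\oD_{\alpha,z}(\rho_{ABC},\rho_{AC}\otimes I_B,\Tr_A).
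\end{equation}
The support condition holds automatically. If $C$ is trivial, this quantity is $D_{\alpha,z}(\rho_{AB}\Vert\rho_A\otimes\rho_B)$. For a classical distribution it is $D_\alpha(P_{ABC}\Vert P_{AC}P_{BC}/P_C)$. Section~\ref{sec:main} specializes as follows.

\begin{corollary}
For every density operator $\rho_{ABC}$, the quantities $\overline I_{\alpha,1}$ for $\alpha\in[0,\infty)$ and $\overline I_{\alpha,\alpha}$ for $\alpha\in[1/2,\infty]$ are non-negative, additive, and non-decreasing in $\alpha$. They converge to $I(A;B|C)_\rho$ as $\alpha\to1$. For $\alpha\geq1/2$ they vanish exactly when $I(A;B|C)_\rho=0$.
\end{corollary}

For positive definite $\rho_{ABC}$, Proposition~\ref{prop:flat} identifies $\lim_{z\to\infty}\overline I_{\alpha,z}$ with the quantity $I^\flat_\alpha$ of \cite{RAW26}. That paper compares $I^\flat_\alpha$ with the averaged divergence $D_{\alpha,|1-\alpha|}$ to the rotated Petz states. In our notation this is the comparison of $z=\infty$ with $z=|1-\alpha|$, and Theorem~\ref{thm:main} joins the two by a monotone family. The same paper bounds the measured divergence by $I^\flat_\alpha$ for $\alpha<1$. On $[1/2,1)$, Theorems~\ref{thm:main} and~\ref{thm:recovery} refine that bound to
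\begin{equation}
D^{\mathbb M}_\alpha\big(\rho_{ABC}\Vert\cR(\rho_{BC})\big)\leq\overline I_{\alpha,\alpha}\leq\overline I_{\alpha,1}\leq I^\flat_\alpha\leq I(A;B|C)_\rho .
\end{equation}

Data processing on $B$ holds for each rotation separately, by the method of \cite{BSW15}.

\begin{proposition}
Let $\rho'_{AB'C}$ be obtained from $\rho_{ABC}$ by a channel $B\to B'$. Then
\begin{equation}
\overline I_{\alpha,z}(A;B'|C)_{\rho'}\leq\overline I_{\alpha,z}(A;B|C)_\rho
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $0<\alpha<1$ and $z\geq\max\{\alpha,1-\alpha\}$;
\item $1<\alpha<\infty$, $\max\{\alpha/2,\alpha-1\}\leq z\leq\alpha$, and $\rho$ and $\rho'$ are positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $s$ and put $X=\rho_C^{w+is}\rho_{AC}^{-w-is}$. This operator acts on $AC$ and is the same for both states. We have $h_{\alpha,z}(s)=(\alpha-1)^{-1}\log\Psi_X(\rho_{ABC},I_A\otimes\rho_{BC})$, where
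\begin{equation}
\Psi_X(\mu,\nu)\equiv\Tr\big\{\big(\mu^{\alpha/2z}X^\dag\nu^{(1-\alpha)/z}X\mu^{\alpha/2z}\big)^z\big\}.
\end{equation}
For invertible $X$, this function of positive definite $(\mu,\nu)$ is jointly concave in the parameter range of case 1 and jointly convex in that of case 2 \cite[Theorem~1.1]{Z20}. It is unchanged when both arguments are tensored with the same positive definite state, or conjugated by a unitary acting trivially on $AC$.

A channel on $B$ consists of adjoining an ancilla, applying a unitary, and discarding a subsystem. Averaging over the unitaries on that subsystem replaces it by a maximally mixed state. So, for a positive definite ancilla, the channel does not decrease $\Psi_X$ in case 1 and does not increase it in case 2. In case 1 all exponents are positive, and continuity extends the inequality to every ancilla, every $X$ on $AC$, and all $\mu,\nu\geq0$. In case 2 the operator $X$ is invertible and the outputs are positive definite, so continuity again allows an arbitrary ancilla. Thus the channel does not increase $h_{\alpha,z}(s)$, and we average over $s$.
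\end{proof}

\section{Logistically swiveled information measures}\label{sec:general}

Let $\rho$ be a multipartite state, and consider
\begin{equation}
L(\rho)\equiv\sum_{j=1}^k a_jH(S_j)_\rho,
\end{equation}
where $H(S)_\rho\equiv-\Tr\{\rho_S\log\rho_S\}$, each $S_j$ is a set of subsystems, and each $a_j$ is real. The construction in \cite{DW16} treats coefficients in $\{-1,0,1\}$ and first perturbs $\rho$ to full rank. Neither restriction is needed here. For $\alpha\neq1$ define
\begin{equation}
\overline L_{\alpha,z}(\rho)\equiv\frac1w\int dt\,\beta_0(t)\log\Big\Vert\rho_{S_1}^{-a_1w(1+it)}\cdots\rho_{S_k}^{-a_kw(1+it)}\rho^{1/p}\Big\Vert_p,
\end{equation}
and set $\overline L_{1,z}\equiv L$. The order of the factors is arbitrary but fixed.

\begin{corollary}
For every state $\rho$ and all real coefficients, $\overline L_{\alpha,z}$ is finite and additive, and it obeys the ordering of Theorem~\ref{thm:main}. It converges to $L(\rho)$ as $\alpha\to1$, uniformly for $z$ in compact subsets of $(0,\infty)$.
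\end{corollary}

\begin{proof}
Let $T(\zeta)=\rho_{S_1}^{-a_1\zeta}\cdots\rho_{S_k}^{-a_k\zeta}\Pi_\rho$, which is a chain. Since $\Pi_{\rho_{S_j}}\Pi_\rho=\Pi_\rho$, we have $T(0)=\Pi_\rho$ and
\begin{equation}
\Tr\{\rho\,T(0)^\dag T'(0)\}=-\sum_ja_j\Tr\{\rho\log\rho_{S_j}\}=L(\rho).
\end{equation}
This is \eqref{eq:T} with $L(\rho)$ in place of $\Delta$, so the proofs of finiteness, convergence, and monotonicity apply unchanged. Additivity follows from multiplicativity of $\Vert\cdot\Vert_p$ under tensor products.
\end{proof}

\section{Conclusion}

Averaging the swivels against a logistic law of the right width gives R\'enyi generalizations of the relative entropy difference that are additive, ordered, and convergent, and that reduce to the Petz and sandwiched divergences. This removes the conflict between monotonicity and convergence found in \cite{DW16}. Among the rules of Section~\ref{sec:unique}, no other choice is additive, ordered, and convergent.

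We have not obtained every property that one might want of a R\'enyi conditional mutual information. In particular, we prove neither data processing on $A$ nor duality for pure states. Below order one, the families of \cite{RAW26,GBT26} have the former and the family of \cite{GBT26} has the latter. Our uniqueness theorem uses general triples, and we do not know whether it persists when a rule is tested only on conditional mutual information. It would also be useful to know whether $\oD_{\alpha,\alpha}$ determines the exact exponent of a recovery task for $\alpha>1$.

\appendix

\section{Interpolation for all Schatten exponents}\label{app:interp}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We use antisymmetric tensor powers, as in \cite{HKT17}. Let $G(\zeta)=S(w\zeta+is)$, padded with zeros to a square matrix, and let $\mu_1\geq\mu_2\geq\cdots$ denote singular values. Put
\begin{equation}
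y_j\equiv\int dt\,\beta_\theta(t)\log\mu_j(G(1+it))\in[-\infty,\infty).
\end{equation}
The sequence $y_j$ is non-increasing. The operator norm of the $k$th antisymmetric power of a matrix is $\mu_1\cdots\mu_k$. Applying Theorem~\ref{thm:hirschman} to that power of $G$ gives
\begin{equation}
\prod_{j\leq k}\mu_j(G(\theta))^{1/\theta}\leq\prod_{j\leq k}e^{y_j}\qquad\text{for every }k.
\end{equation}
The case $k=1$ is the claim for $p=\infty$. For finite $p$, raise these inequalities to the power $p$. Weak log-majorization implies weak majorization \cite[Chapter~II]{B97}, and so
\begin{equation}
\log\sum_j\mu_j(G(\theta))^{p/\theta}\leq\log\sum_je^{py_j}\leq\int dt\,\beta_\theta(t)\log\sum_j\mu_j(G(1+it))^p .
\end{equation}
The second step is Jensen's inequality for the convex function $x\mapsto\log\sum_je^{px_j}$, applied to the indices with $y_j>-\infty$. Restoring the other indices only increases the right side. Multiplying by $\theta/p$ finishes the proof.
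\end{proof}

\section{Taylor expansions for a two-qubit family}\label{app:qubits}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Both the profile and $\Delta$ add under tensor products, and a constant term of $g$ can be absorbed into $c_n$. It therefore suffices to treat a single frequency $\xi>0$. Every real sinusoid of that frequency has the form
\begin{equation}
g(s)=\frac{\sinh\xi w}{2w}\im(\kappa e^{i\xi s})
\end{equation}
for some $\kappa\in\mathbb C$, and \eqref{eq:fourier} gives $E_w(g)=\frac\xi2\im\kappa$. Define
\begin{equation}
r=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\tau_0=\begin{pmatrix}e^\xi&0\\0&1\end{pmatrix},\qquad
Y=\begin{pmatrix}0&\kappa\\\bar\kappa&0\end{pmatrix},\qquad
\tau_\varepsilon=e^{i\varepsilon Y}\tau_0e^{-i\varepsilon Y},
\end{equation}
and let $c=2e^\xi$, so that $c\tau_\varepsilon-\tau_0>0$. On two qubits, let $\cN$ discard the second qubit, and take
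\begin{equation}
\rho=r\otimes|0\rangle\langle0|,\qquad
\sigma=\tau_0\otimes|0\rangle\langle0|+(c\tau_\varepsilon-\tau_0)\otimes|1\rangle\langle1| .
\end{equation}
This triple is regular, with $\cN(\rho)=r$ and $\cN(\sigma)=c\tau_\varepsilon$. Normalizing $\sigma$ would change neither $\Gamma$ nor $\Delta$.

With $\zeta=w+is$, the profile is
\begin{equation}
h(s)=\log c+\frac1w\log\Vert Zr^{1/p}\Vert_p,\qquad Z\equiv r^{-\zeta}\tau_\varepsilon^\zeta\tau_0^{-\zeta}r^\zeta .
\end{equation}
From $\tau_\varepsilon^\zeta=e^{i\varepsilon Y}\tau_0^\zeta e^{-i\varepsilon Y}$ we obtain
\begin{equation}
Z=I+i\varepsilon\,r^{-\zeta}\big(Y-\tau_0^\zeta Y\tau_0^{-\zeta}\big)r^\zeta+O(\varepsilon^2).
\end{equation}
The error is uniform in $s$, because $s$ enters only through unitaries that do not depend on $\varepsilon$. Since $r>0$ and $p<\infty$, the map $Z\mapsto\log\Vert Zr^{1/p}\Vert_p$ is smooth near $I$. At $I$ it vanishes and has differential $\re\Tr\{r\,dZ\}$. As $\Tr\{rY\}$ is real, we find, uniformly in $s$,
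\begin{align}
h(s)&=\log c+\frac{\varepsilon}{4w}\im\big(\kappa e^{\xi\zeta}+\bar\kappa e^{-\xi\zeta}\big)+O(\varepsilon^2)\\
&=\log c+\varepsilon g(s)+O(\varepsilon^2).
\end{align}
The relative entropy difference is
\begin{align}
\Delta&=\log c+\Tr\{r(\log\tau_\varepsilon-\log\tau_0)\}\\
&=\log c+i\varepsilon\Tr\{r[Y,\log\tau_0]\}+O(\varepsilon^2)
=\log c+\varepsilon\tfrac\xi2\im\kappa+O(\varepsilon^2).
\end{align}
Let $\mathsf T_n$ be the $n$th tensor power of this triple at $\varepsilon=1/n$, and let $c_n=n\log c$. Both errors in the lemma are then $O(1/n)$.
\end{proof}

\begin{thebibliography}{JRSWW18}

\bibitem[AD15]{AD15} K.~M.~R. Audenaert and N.~Datta. $\alpha$-$z$-R\'enyi relative entropies. \textit{J. Math. Phys.} 56, 022202 (2015). arXiv:1310.7178.

\bibitem[BFT17]{BFT17} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \textit{Lett. Math. Phys.} 107, 2239 (2017).

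\bibitem[BSW15]{BSW15} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde. R\'enyi generalizations of the conditional quantum mutual information. \textit{J. Math. Phys.} 56, 022205 (2015). arXiv:1403.6102.

\bibitem[Bha97]{B97} R.~Bhatia. \textit{Matrix Analysis}. Springer, 1997.

\bibitem[Bha23]{Bh23} S.~Bhattacharya. Approximate recoverability and the quantum data processing inequality. Preprint, 2023.

\bibitem[DW16]{DW16} F.~Dupuis and M.~M. Wilde. Swiveled R\'enyi entropies. \textit{Quantum Inf. Process.} 15, 1309 (2016). arXiv:1506.00981.

\bibitem[GBT26]{GBT26} I.~George, M.~Berta, and M.~Tomamichel. R\'enyi quantum conditional mutual information. arXiv:2612.34883 (2026).

\bibitem[HKT17]{HKT17} F.~Hiai, R.~K\"onig, and M.~Tomamichel. Generalized log-majorization and multivariate trace inequalities. \textit{Ann. Henri Poincar\'e} 18, 2499 (2017). arXiv:1609.01999.

\bibitem[Hir52]{H52} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \textit{J. Analyse Math.} 2, 209 (1952).

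\bibitem[JRSWW18]{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \textit{Ann. Henri Poincar\'e} 19, 2955 (2018). arXiv:1509.07127.

\bibitem[R\'en61]{R61} A.~R\'enyi. On measures of entropy and information. \textit{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 547 (1961).

\bibitem[RAW26]{RAW26} R.~Rubboli, A.~Arqand, and M.~M. Wilde. Log-Euclidean R\'enyi conditional mutual information. arXiv:2609.34699 (2026).

\bibitem[SBW15]{SBW15} K.~P. Seshadreesan, M.~Berta, and M.~M. Wilde. R\'enyi squashed entanglement, discord, and relative entropy differences. \textit{J. Phys. A} 48, 395303 (2015). arXiv:1410.1443.

\bibitem[SvH04]{SvH04} F.~W. Steutel and K.~van Harn. \textit{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.

\bibitem[SBT17]{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \textit{Commun. Math. Phys.} 352, 37 (2017). arXiv:1604.03023.

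\bibitem[Wil15]{W15} M.~M. Wilde. Recoverability in quantum information theory. \textit{Proc. R. Soc. A} 471, 20150338 (2015). arXiv:1505.04661.

\bibitem[Yan26]{Y26} T.-H. Yang. Quantum data processing equality. arXiv:2609.33815 (2026).

\bibitem[Zha14]{Z14} L.~Zhang. A stronger monotonicity inequality of quantum relative entropy: a unifying approach via R\'enyi relative entropy. arXiv:1403.5343 (2014).

\bibitem[Zha20]{Z20} H.~Zhang. From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture. \textit{Adv. Math.} 365, 107053 (2020).

\end{thebibliography}

\end{document}
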